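# The Best Base-Stock Policy in Lost Sales Inventory Systems: Its Cost at Long Lead Times and a Tight $(\log\tau)^{1/4}$ Approximation Ratio

Claude

*Autonomous unpublished manuscript*

We determine how much can be lost by using a base-stock policy in a periodic-review inventory system with lost sales. Demands are i.i.d. with finite mean $\mu$, the lead time is $\tau$, and the unit holding cost and lost sales penalty are $h$ and $b$. We prove that, in the worst case over demand distributions, the ratio of the long-run average cost of the best base-stock policy to that of an optimal policy is within absolute constant factors of
$$\Big(1+\log^+\frac{\tau+1}{\max\{1,b/h\}}\Big)^{1/4}.$$
Thus base-stock policies have no constant-factor guarantee, but their loss grows only as the fourth root of $\log\tau$. The ratio is bounded by an absolute constant if $b\ge(\tau+1)h$ or if the demand distribution function is log-concave. The proofs rest on an exact percolation formula for the best base-stock cost. This formula also shows that the cost converges, as $\tau\to\infty$, to $b\mu-h\varphi(b/h)$, where $\varphi$ is the time constant of the Seppäläinen–Johansson model.

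*Key words:* Base-Stock Policy; Lost Sales Inventory System; Approximation Ratio; Long Lead Time; Directed Percolation

*MSC2000 Subject Classification:* Primary: 90B05; Secondary: 60K35, 68W25

---

## 1. Introduction

A manager orders a single product in each period and receives it $\tau$ periods later. Leftover stock is charged a holding cost, and unmet demand is lost at a penalty. An optimal order depends on the whole pipeline of outstanding orders. A base-stock policy uses one number: it keeps the stock on hand and on order at a level $S$.

Huh, Janakiraman, Muckstadt and Rusmevichientong [7] showed that the best level can be learned from sales data, and later work improved their convergence rate [1, 20]. These algorithms take the best base-stock policy as their benchmark, so their value depends on how good that benchmark is. This matters most in the setting of [7], where the manager does not know the demand distribution and needs a guarantee for all distributions at once.

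We find the best such guarantee, up to absolute constants, for every lead time and every pair of cost parameters. For fixed $b$ and $h$ it is of order $(\log\tau)^{1/4}$.

### 1.1 Connections to the Literature

The support for base-stock policies with general demand has been numerical [21] or asymptotic. Huh et al. [8] prove asymptotic optimality as $b/h\to\infty$, for a fixed lead time and under a condition on the demand tail. Their argument, which builds on Janakiraman et al. [10], compares the system with two backorder systems. For given parameters this comparison bounds the ratio by $(\tau+1)(1+\tau h/b)$. In the opposite regime $\tau\to\infty$, constant-order policies are asymptotically optimal [5, 19].

Constant-factor guarantees are known for other policies or other models. The dual-balancing policy of Levi et al. [13] is within a factor 2 of optimal. Xin [18] obtains a factor $7/3$ for capped base-stock policies under general i.i.d. demand. For ordinary base-stock policies, Hu [6] proves a tight factor $\sqrt2$ under continuous review with unit Poisson demand. It is natural to ask whether some constant works for ordinary base-stock policies under general demand.

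Our first contribution is a negative answer. For all $b,h>0$ there are bounded, continuously distributed demands for which, at long lead times, a constant-order policy beats every base-stock policy by an arbitrarily large factor. These demands are usually close to their maximum and have rare drops of many different sizes.

Our second contribution is a matching upper bound for every i.i.d. demand with finite mean. It becomes a constant when the penalty is high, when the distribution function is log-concave, or when the mean absolute deviation of demand is at least a fixed fraction of its mean.

Our third contribution is an exact formula for the best base-stock cost, together with its limit as $\tau\to\infty$. We start from a sales identity of Janakiraman and Roundy [9] and read it as a min-plus recursion, a standard device for queueing networks [2]. The limit is given by a directed percolation model introduced by Seppäläinen [17] and studied in [11, 15, 16]. The cost ratio $b/h$ becomes the direction of travel in that model.

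The multiscale method comes from percolation theory. Martin [14] bounds passage times by summing over weight levels. Baslingker, Spivak and Virág [4] determine the planar last-passage shape function up to constants. They expose weight levels from largest to smallest, control each level by an exponential insertion estimate, and obtain a lower bound by successive insertions. Propositions 9 and 10 adapt this method to the paths that arise from the inventory system, with self-contained proofs. We claim no novelty for the method or for its planar consequences. What is new is the reduction of the inventory problem to it, the comparison with the optimal policy, and the resulting theorems.

### 1.2 Organization

Section 2 sets up the model. Section 3 derives the formula for the best base-stock cost and its long-lead-time limit. Section 4 states and proves the main result, Theorem 6. The appendices contain the proofs of the auxiliary estimates.

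## 2. Problem Formulation and Model Description

The demands $D_1,D_2,\ldots$ are i.i.d. copies of a nonnegative random variable $D$ with distribution function $F$ and mean $\mu<\infty$. We assume that $D$ is not almost surely constant. No density is required. The lead time $\tau\ge1$ is an integer, and $b,h>0$. Throughout, we write
$$n=\tau+1,\qquad g=b/h,\qquad Z_t=\mu-D_t,\qquad Z=\mu-D,\qquad D[i,j]=D_i+\cdots+D_j .$$
Logarithms without a subscript are natural, and $\log^+x=\max\{0,\log x\}$.

In period $t$, the manager orders $Q_t\ge0$, the order $Q_{t-\tau}$ arrives, and then demand occurs. The on-hand inventory after delivery and the leftover inventory are
$$I_t=J_{t-1}+Q_{t-\tau},\qquad J_t=(I_t-D_t)^+ .$$
The system starts empty, so $J_0=0$ and $Q_t=0$ for $t\le0$. A policy chooses $Q_t$ from $D_1,\ldots,D_{t-1}$, possibly using independent randomization. Its cost is
$$\limsup_{t\to\infty}\frac1t\sum_{i=1}^tE\big[hJ_i+b(D_i-I_i)^+\big].$$
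Let $C^*$ be the infimum of this cost over all policies. Let $C(S)$ be the cost of the base-stock policy with level $S\ge0$, and let $C^B=\inf_SC(S)$.

A base-stock policy orders $S$ in period 1 and sells nothing until this order arrives. When we study such a policy, we drop these first $\tau$ periods and renumber. The system then starts with $S$ units on hand and nothing on order.

## 3. The Cost of the Best Base-Stock Policy

In Section 3.1 we express cumulative sales as the length of a shortest path. In Section 3.2 we minimize over $S$, and in Section 3.3 we let the lead time grow.

### 3.1 Sales as a Shortest Path

Fix $S$. Let $V_t$ be the total sales in periods $1,\ldots,t$, with $V_t=0$ for $t\le0$. Each order replaces the sales of the previous period. Hence $I_t=S-(V_{t-1}-V_{t-n})$, as in [9], and
$$V_t=\min\{V_{t-1}+D_t,\;V_{t-n}+S\},\qquad J_t=S-V_t+V_{t-n}. \tag{1}$$

A *path* to $(X,Y)\in\mathbb Z_+^2$ starts at $(0,0)$ and takes unit steps to the right or upward. A right step into $(x,y)$ *uses period* $x+ny$. An upward step into $(x,y)$ covers the *window* of $n$ consecutive periods ending at $x+ny$. A path is thus a tiling of $\{1,\ldots,X+nY\}$ by $X$ single periods and $Y$ windows.

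Let $D(\pi)$ and $Z(\pi)$ be the sums of $D_t$ and $Z_t$ over the periods used by the right steps of a path $\pi$. Define
$$T_n(X,Y)=\min_{\pi\text{ to }(X,Y)}D(\pi),\qquad \widetilde V_t=\min_{X+nY=t}\{T_n(X,Y)+SY\}.$$

**Lemma 1** *We have $\widetilde V_t-D[1,\tau]\le V_t\le\widetilde V_t$. Moreover, with $r(S)=\liminf_tE[V_t]/t$,*
$$C(S)=b\mu+hS-(b+nh)\,r(S). \tag{2}$$

Proof. Unrolling (1) expresses $V_t$ as a minimum over tilings whose earliest window may extend to the left of period 1. Replacing such a window by the at most $\tau$ positive periods that it covers adds at most $D[1,\tau]$. This proves the first claim.

By (1), the total cost of the first $t$ periods is
$$b(D[1,t]-V_t)+hSt-h\sum_{i=t-n+1}^tV_i .$$
Each $V_i$ in this sum is within $S$ of $V_t$, which gives (2). □

Define $T_\infty(X,Y)$ in the same way, but with an independent copy of $D$ for every right step in the lattice. This is the Seppäläinen–Johansson model. The periods $x+ny$ with $1\le x\le n$ and $y\ge 0$ are distinct, so
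$$T_n(X,Y)\ \text{and}\ T_\infty(X,Y)\ \text{have the same distribution when }X\le n. \tag{3}$$

The next two lemmas are proved in Appendix A.

**Lemma 2** *For $2\le n\le\infty$ and $g>0$, the limit*
$$\varphi_n(g)=\lim_{Y\to\infty}\frac1Y\,E[T_n(\lfloor gY\rfloor,Y)]$$
*exists, is convex in $g$, and lies in $[0,\mu g]$. For $X,Y\ge1$, we have $E[T_n(X,Y)]\ge Y\varphi_n(X/Y)$. If $s$ is a subgradient of $\varphi_n$ at $g$ and $\psi=sg-\varphi_n(g)$, then $0\le s\le\mu$, $\psi\ge0$, and*
$$E[T_n(X,Y)]\ge sX-\psi Y\qquad\text{for all }(X,Y)\in\mathbb Z_+^2. \tag{4}$$

**Lemma 3** *There is a function $\delta$, depending only on $F$, with $\delta(\lambda)\to0$ as $\lambda\downarrow0$ and with the following property. Partition finitely many independent copies of $D$ into $k$ groups. Let $T$ be the minimum of a finite family of sums, each containing at most one variable from each group. Then, for all $\lambda>0$,*
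$$E\big[e^{-\lambda(T-E[T])}\big]\le e^{k\lambda\delta(\lambda)} .$$

### 3.2 A Formula for the Best Cost

**Theorem 4** *The infimum defining $C^B$ is attained, and*
$$C^B=b\mu-h\varphi_n(g)=h\lim_{Y\to\infty}\frac1Y\,E\Big[\max_{\pi\text{ to }(\lfloor gY\rfloor,Y)}Z(\pi)\Big]. \tag{5}$$
*Moreover, for all $X,Y\ge1$ with $X/Y\le g$,*
$$C^B\ge\frac hY\,E\Big[\max_{\pi\text{ to }(X,Y)}Z(\pi)\Big]. \tag{6}$$

Proof. Let $g'>0$, and apply Lemma 1 along $t=\lfloor g'Y\rfloor+nY$. This gives
$$(g'+n)\,r(S)\le\varphi_n(g')+S. \tag{7}$$
Taking $g'=g$ and using (2), we obtain $C(S)\ge b\mu-h\varphi_n(g)$ for every $S$.

For the reverse inequality, take $s$ and $\psi$ from Lemma 2 and set $S=ns+\psi\ge0$. By (4), $E[T_n(X,Y)]+SY\ge st$ whenever $X+nY=t$. Apply Lemma 3 with each of the $t$ periods as a group. By Jensen's inequality,
$$E[\widetilde V_t]\ge-\frac1\lambda\log\sum_{X+nY=t}E\big[e^{-\lambda(T_n(X,Y)+SY)}\big]\ge st-t\delta(\lambda)-\frac{\log(t+1)}\lambda .$$
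Letting $t\to\infty$ and then $\lambda\downarrow0$ gives $r(S)\ge s$. By (2),
$$C(S)\le b(\mu-s)+h\psi=b\mu-h\varphi_n(g).$$

The second equality in (5) holds because $Z(\pi)=\mu X-D(\pi)$ for a path to $(X,Y)$. Finally, $C^B$ is nondecreasing in $b$, so $C^B\ge h\,(\mu X/Y-\varphi_n(X/Y))$ when $X/Y\le g$. Lemma 2 then gives (6). □

### 3.3 Long Lead Times

Write $\varphi=\varphi_\infty$.

**Theorem 5** *Fix $F$, $b$ and $h$. As $\tau\to\infty$,*
$$C^B\longrightarrow b\mu-h\,\varphi(b/h).$$
*If $S_\tau$ is an optimal base-stock level for lead time $\tau$, then every limit point of $S_\tau/\tau$ is a subgradient of $\varphi$ at $b/h$.*

Proof. We show that $\varphi_n(g)\to\varphi(g)$ for each $g>0$.

Fix $Y$. If $n\ge\lfloor gY\rfloor$, concatenation and (3) give $\varphi_n(g)\le(E[T_\infty(\lfloor gY\rfloor,Y)]+\mu)/Y$. Hence $\limsup_n\varphi_n(g)\le\varphi(g)$.

For the other direction, take $s$ and $\psi$ from Lemma 2 for $\varphi$. Apply Lemma 3 to $T_\infty(x,y)$ with $x+y=n$, grouping the steps by antidiagonals. Together with (3) and (4), this gives
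$$E\big[e^{-\lambda(T_n(x,y)-sx+\psi y)}\big]\le e^{n\lambda\delta(\lambda)}\qquad\text{for }x+y=n .$$
Given $(X,Y)$, choose $Y'\in[Y,Y+n)$ such that $X+Y'=kn$ for an integer $k$. Appending upward steps shows that $T_n(X,Y)\ge T_n(X,Y')$.

Cut a path to $(X,Y')$ into $k$ pieces of $n$ steps each. There are at most $(n+1)^k$ choices for the cut points. For each choice, the pieces use disjoint ranges of periods, so their passage times are independent. Summing over the choices and using Jensen's inequality,
$$E[T_n(X,Y)]\ge sX-\psi Y'-k\Big(n\delta(\lambda)+\frac{\log(n+1)}\lambda\Big).$$
It follows that
$$\varphi_n(g)\ge\varphi(g)-(g+1)\Big(\delta(\lambda)+\frac{\log(n+1)}{\lambda n}\Big).$$
Let $n\to\infty$ and then $\lambda\downarrow0$. Theorem 4 now gives the first claim.

For $S=S_\tau$, inequality (7) holds for all $g'$, with equality at $g'=g$. Thus $r(S_\tau)$ is a subgradient of $\varphi_n$ at $g$. Also, $S_\tau-n\,r(S_\tau)=g\,r(S_\tau)-\varphi_n(g)\in[0,g\mu]$. The second claim follows by passing to the limit in the subgradient inequality. □

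For example, exponential demand has $\varphi(g)=\mu(\sqrt{1+g}-1)^2$ [15, 16]. In this case
$$C^B\to2\mu\big(\sqrt{h(b+h)}-h\big),\qquad S_\tau/\tau\to\mu\big(1-\sqrt{h/(b+h)}\big).$$

## 4. The Approximation Ratio

### 4.1 The Main Result

Define
$$\rho(\tau,b,h)=\sup_F\frac{C^B}{C^*},\qquad \mathcal L(\tau,b,h)=1+\log^+\frac{\tau+1}{\max\{1,b/h\}},$$
where the supremum is over all demand distributions allowed in Section 2. Lemma 7 below shows that $C^*>0$.

**Theorem 6** *There are absolute constants $c_1,c_2>0$ such that, for all $\tau\ge1$ and $b,h>0$,*
$$c_1\,\mathcal L(\tau,b,h)^{1/4}\le\rho(\tau,b,h)\le c_2\,\mathcal L(\tau,b,h)^{1/4}.$$
*The lower bound remains true if $F$ must have bounded support and a density. In addition, every allowed distribution satisfies the following bounds.*

*(i) If $b\ge(\tau+1)h$, then $C^B\le14\,C^*$.*

*(ii) $C^B\le c_2\big(1+\log(2\mu/E|D-\mu|)\big)^{1/4}C^*$.*

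*(iii) If the distribution function $F$ is log-concave, then $C^B\le c_2\,C^*$.*

Part (iii) covers every log-concave density, as well as the gamma, Weibull, lognormal and Pareto distributions with finite mean [3].

The exponent has a simple explanation. Suppose that demand has rare drops of $K$ well-separated sizes, each contributing one unit of variance. A constant-order policy pays in proportion to the standard deviation $K^{1/2}$.

By (5), the best base-stock policy pays for the drops that a path can collect. A path that varies its slope by a relative amount $\eta$ at one scale collects an amount of order $\eta^{1/2}$ from that scale. Variations at different scales are orthogonal, so the path can afford $\eta\approx K^{-1/2}$ at every scale. It therefore collects $K^{3/4}$ in total. A lead time $\tau$ has room for about $\log\tau$ scales.

### 4.2 Preliminary Results

Let $U_k=Z_1+\cdots+Z_k$, with $U_0=0$, and define
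$$M(\varepsilon)=E\Big[\max_{0\le k\le n}(U_k-\varepsilon k)\Big].$$
We use two known lower bounds on the optimal cost. The first is in the form of Xin and Goldberg [19], and the second is from [10]. Appendix B proves both under our assumptions.

**Lemma 7** *The optimal cost satisfies*
$$\text{(a)}\quad C^*\ge h\min_{\varepsilon\ge0}\{g\varepsilon+M(\varepsilon)\},$$
$$\text{(b)}\quad C^*\ge h\min_y\Big\{E(y-D[1,n])^++\frac gn\,E(D[1,n]-y)^+\Big\}.$$

Since $M(\varepsilon)\ge E(Z-\varepsilon)^+$ and $Z$ is not almost surely zero, part (a) implies that $C^*>0$. The next lemma turns part (a) into bounds on the drops in demand.

**Lemma 8** *Suppose that $g<n$ and $M(1/g)\le1$. Put $m=\lceil g\rceil$, $a=20m/g$ and $a'=20n/g$. Then $E[Z^+]\le a/10$, and*
$$m\,E[Z;\,Z\ge a]\le4,\qquad g\,E[Z^2;\,a\le Z<a']\le160,\qquad n\,E[Z;\,Z\ge a']\le4 .$$

Proof. For $1\le t\le n$, let $z_t=20\max\{m,t\}/g$, so that $z_t\ge20$. Let $M^*=\max_{0\le k\le n}(U_k-k/g)$. Then $M^*\ge0$ and $E[M^*]\le1$. For $k\le t$,
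$$E[U_k^-]=E[U_k^+]\le1+t/g\le z_t/10 .$$
Taking $k=t=1$ gives $E[Z^+]\le a/10$. Markov's inequality also gives $P(U_{t-1}<-z_t/4)\le2/5$.

Let $E_t$ be the event that $U_{t-1}\ge-z_t/4$ and $Z_t\ge z_t$. On $E_t$,
$$M^*\ge Z_t-z_t/4-z_t/20\ge Z_t/2\ge10 .$$
Hence $P(E_1\cup\cdots\cup E_n)\le1/10$.

Consider the event that $U_{t-1}\ge-z_t/4$ and none of $E_1,\ldots,E_{t-1}$ occurs. It has probability at least $1/2$, and it is independent of $Z_t$. Splitting $E[M^*]$ according to the first $E_t$ that occurs, we obtain
$$\sum_{t=1}^nE[Z;\,Z\ge z_t]\le4 .$$
The first and third displayed bounds follow because $z_t=a$ for $t\le m$ and $z_t\le a'$ for all $t$. For the second, note that if $a\le z<a'$, then the number of indices with $z_t\le z$ is $\lfloor gz/20\rfloor\ge gz/40$. □

The following proposition bounds what a path can collect from drops of many sizes. Its proof is in Appendix C.

**Proposition 9** *Let $w_j=2^ja$ for $j=1,\ldots,\kappa$, where $a>0$. Suppose that each period belongs to at most one of $\kappa$ classes, independently across periods, and belongs to class $j$ with probability $p_j$. Let $N_j(\pi)$ be the number of class-$j$ periods used by the right steps of $\pi$. Put*
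$$\Lambda=\Big(\sum_j(w_j^2p_j)^{2/3}\Big)^{3/4}.$$
*Then, for all $X,Y\ge1$,*
$$E\Big[\max_{\pi\text{ to }(X,Y)}\sum_jw_jN_j(\pi)\Big]\le6(X+1)\sum_jw_jp_j+33\,\Lambda\sqrt{(X+1)Y}.$$

### 4.3 Proof of the Upper Bounds in Theorem 6

Multiplying demand by a constant multiplies both $C^B$ and $C^*$ by that constant. We may therefore assume that $C^*=h$.

**Case I: $g\ge n$.** Let $W_k=D[1,k]-k\mu$. By Lemma 7(b), some $y$ satisfies
$$E(y-W_n)^++\frac gn\,E(W_n-y)^+\le1 .$$
In particular, $E|W_n-y|\le1$. It follows that
$$|y|\le1,\qquad E[W_n^-]=\tfrac12E|W_n|\le1,\qquad E(W_n-1)^+\le n/g .$$

For $k\le n$, we have $E[W_k^-]\le E[W_n^-]\le1$, and so $P(W_k\ge-2)\ge1/2$. Stopping when $W_k$ first exceeds $z$ gives $P(\max_{0\le k\le n}W_k>z)\le2P(W_n>z-2)$. Integrating over $z\ge3$,
$$E\Big(\max_{0\le k\le n}W_k-3\Big)^+\le\frac{2n}g. \tag{8}$$

Take $S=n\mu+6$. The quantity $D[1,t]-\widetilde V_t$ is the maximum, over tilings, of the sum over windows of the demand in the window minus $S$.

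Divide time into blocks of $n$ periods. At most one window of a tiling starts in each block. That window is a suffix of the block followed by a prefix of the next block. Apply (8) to the suffix and to the prefix. By Lemma 1,
$$\mu-r(S)\le\frac1n\cdot\frac{4n}g=\frac4g .$$
Equation (2) now gives
$$C(S)=(b+nh)(\mu-r(S))+h(S-n\mu)\le8h+6h .$$
This proves (i), and it proves all the other upper bounds in this case.

**Case II: $g<n$.** By Lemma 7(a), some $\varepsilon\le1/g$ has $M(\varepsilon)\le1$. Since $M$ is nonincreasing, $M(1/g)\le1$, and Lemma 8 applies. With its notation,
$$Z_t\le\min\{Z_t,a\}+Z_t\,\mathbb I[a\le Z_t<a']+Z_t\,\mathbb I[Z_t\ge a'] .$$
Let $X=\lfloor gY\rfloor$. For each of the three terms, we bound the expected maximum of its sum along a path to $(X,Y)$.

*The first term.* If $g\le1$, the sum along any path is at most $aX\le20Y$. Suppose that $g>1$. Then $m/g\le2$ and $a\le40$.

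Let $R$ be the largest sum of $\min\{Z_t,a\}$ over a subinterval, possibly empty, of $\{1,\ldots,m\}$. We have
$$R\le\max_{k\le m}U_k+\max_{k\le m}(U_m-U_k)-U_m .$$
Therefore $E[R]\le2(1+m/g)\le6$, and $P(R>12)\le1/2$.

The summands are at most 40. Hence an interval with sum greater than $52+z$, where $z\ge0$, splits into a first part with sum in $(12,52]$ and a remainder with sum greater than $z$. Stop at the first time that some interval with sum greater than 12 has been completed. The remainder lies after this time, so
$$P(R>52+z)\le\tfrac12P(R>z).$$
Thus $E[e^{\lambda_0R}]\le2$ for some absolute constant $\lambda_0>0$.

Define the cell $(i,y)$ to be the set of periods $x+ny$ with $(i-1)m<x\le im$. The right steps of a path lie in the cells of a monotone lattice path from cell $(1,0)$ to cell $(\lceil X/m\rceil,Y)$. Within each cell they form an interval.

Such a path of cells has at most $2Y$ cells, so there are at most $2^{2Y}$ of them. The cells along any one of them are disjoint, because $m\le n$. By Jensen's inequality, the expected maximum is at most
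$$\lambda_0^{-1}\log\big(2^{2Y}\cdot2^{2Y}\big),$$
which is an absolute constant times $Y$.

*The third term.* It is nonnegative, so we may sum it over all $X+nY\le2nY$ periods. By Lemma 8, the expectation is at most $8Y$.

*The second term.* Let $\kappa=\lceil\log_2(n/m)\rceil$ and $w_j=2^ja$. Put period $t$ in class $j$ if $w_j/2\le Z_t<\min\{w_j,a'\}$. Write $v_j=g\,w_j^2p_j$. Lemma 8 gives
$$g\sum_jw_jp_j\le8,\qquad\sum_jv_j\le640 .$$
Apply Proposition 9, add the three bounds, divide by $Y$, and use (5). For an absolute constant $c$,
$$\frac{C^B}{C^*}\le c+33\Big(\sum_{j=1}^\kappa v_j^{2/3}\Big)^{3/4}. \tag{9}$$

If at most $\kappa'$ of the $v_j$ are nonzero, Hölder's inequality bounds the last factor by $\sqrt{640}\,(\kappa')^{1/4}$. Since $m\ge\max\{1,g\}$, the choice $\kappa'=\kappa$ proves the upper bound on $\rho$.

For (ii), note that $Z\le\mu$ and $a\ge10E[Z^+]=5E|D-\mu|$. Class $j$ is therefore empty unless $2^{j-1}\le\mu/(5E|D-\mu|)$. This gives the required bound on $\kappa'$.

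For (iii), let $H(z)=P(Z\ge z)=F(\mu-z)$, which is log-concave. Since $E[Z^-]=E[Z^+]\le a/10$, we have $H(-a)\ge9/10$ and $H(a)\le1/10$. Log-concavity then gives
$$H(z)\le H(a)\,3^{-(z-a)/a}\qquad\text{for }z\ge a .$$
Lemma 8 also gives $aH(a)\le4/m$, so that $ga^2H(a)\le80$. Hence $v_j\le80\cdot4^j\cdot3^{1-2^{j-1}}$, and the sum in (9) is bounded by an absolute constant. □

### 4.4 Proof of the Lower Bound in Theorem 6

Write $\bar g=\max\{1,g\}$.

**Proposition 10** *For every $g>0$ and every integer $K\ge81$, there is a demand distribution with bounded support and a density, depending only on $g$ and $K$, with the following property. Whenever $n\ge4^K\bar g$,*
$$C^B\ge\frac{h\sqrt g\,K^{3/4}}{265},$$
*while some constant-order policy has cost at most $2h\sqrt{gK}$.*

The lower bound in Theorem 6 follows from this proposition. If $n/\bar g\ge4^{81}$, take $K=\lfloor\log_4(n/\bar g)\rfloor$ to obtain $C^B/C^*\ge K^{1/4}/530$. Otherwise $\mathcal L$ is bounded by an absolute constant, and $C^B/C^*\ge1$ suffices.

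Proof. *The demand distribution.* Set
$$\eta=\frac1{12\sqrt K},\qquad\ell=3\lceil4\sqrt K\,\bar g\rceil,\qquad X=3^K\ell,\qquad Y=\lceil X/g\rceil,\qquad\gamma=Y/X .$$
Then $X\le15\sqrt K\,3^K\bar g\le4^K\bar g\le n$. Also, $1/g\le\gamma\le2/g$ and $\eta\gamma\ell\ge1$. For $j=1,\ldots,K$, let
$$\ell_j=3^{-j}X,\qquad w_j=\ell_j\sqrt{\eta\gamma},\qquad p_j=w_j^{-2}\le1 .$$
Let $B_j$ be Bernoulli with mean $p_j$, let $\zeta$ be uniform on $[0,1]$, and take all of these variables to be independent. With $\varepsilon=\sqrt{K/g}$, define
$$D=\varepsilon+\zeta+\sum_{j=1}^Kw_j(1-B_j).$$
This variable is bounded and has a density. Its variance is at most $K+1/12\le2K$.

*A constant-order policy.* Order $\mu-\varepsilon$ in every period. The leftover inventory follows Lindley's recursion from an empty start. Its increments have mean $-\varepsilon$ and variance $\mathrm{Var}(D)$. Kingman's bound [12] therefore gives $E[J_t]\le\mathrm{Var}(D)/(2\varepsilon)$ for all $t$.

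In particular, sales are lost at the long-run rate $\varepsilon$. The cost is at most $b\varepsilon+hK/\varepsilon=2h\sqrt{gK}$.

*A path that collects at every scale.* Since $X\le n$, the sites $(x,y)$ with $1\le x\le X$ and $0\le y\le Y$ correspond to distinct periods. Call a site *$j$-marked* if $B_j=1$ in its period.

We construct nondecreasing, piecewise linear functions $f_0,\ldots,f_K$ from $[0,X]$ onto $[0,Y]$, starting with $f_0(x)=\gamma x$. The function $f_j$ will depend only on the marks of levels $1,\ldots,j$.

At level $j$, divide $[0,X]$ into $3^j$ intervals of length $\ell_j$. Call an interval *free* if its interior contains the abscissa of no site selected at an earlier level. The breakpoints of $f_{j-1}$ will be such abscissas or endpoints of coarser intervals, so $f_{j-1}$ is affine on every free interval. Call a free interval *eligible* if the slope of $f_{j-1}$ on it is at least $\gamma/2$.

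In an eligible interval $[u,u+\ell_j]$, examine the sites $(x,y)$ with
$$u+\ell_j/3<x\le u+2\ell_j/3,\qquad0\le y-f_{j-1}(x)\le\eta\gamma\ell_j .$$
If any of them is $j$-marked, select one by a fixed rule. Then add to $f_{j-1}$ the tent function that vanishes at the ends of the interval and makes the graph pass through the selected site. Doing this in every eligible interval defines $f_j$.

A tent has slopes of absolute value at most $3\eta\gamma\le\gamma/2$. Thus $f_j$ is nondecreasing, and the same bound shows that every examined site has $0\le y\le Y$. Sites selected earlier remain on the graph.

We claim that at least $3^j/4$ intervals are eligible at level $j$. Fewer than $3^j/2$ sites have been selected earlier, so fewer than $3^j/2$ intervals fail to be free.

Each tent is added where the slope is constant, and its derivative integrates to zero. Consequently
$$\int_0^X(f_{j-1}'-\gamma)^2\,dx\le K(3\eta\gamma)^2X=\frac{\gamma^2X}{16}.$$
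A free interval with slope below $\gamma/2$ contributes at least $\gamma^2\ell_j/4$ to this integral. There are therefore at most $3^j/4$ such intervals, which proves the claim.

Since $\eta\gamma\ell_j\ge1$, each eligible interval has at least $\eta\gamma\ell_j^2/6=1/(6p_j)$ examined sites. The level-$j$ marks are independent of $f_{j-1}$ and of the earlier selections. A site is thus selected in each eligible interval with conditional probability at least $1-e^{-1/6}>0.15$. The expected total weight selected at level $j$ is at least
$$0.15\cdot\frac{3^j}4\cdot w_j\ge\frac{X\sqrt{\eta\gamma}}{27}.$$

The selected sites have distinct abscissas and lie on the graph of the nondecreasing function $f_K$. Hence some path $\hat\pi$ to $(X,Y)$, determined by the marks, enters each of them by a right step.

We have $Z=\sum_jw_j(B_j-p_j)+(1/2-\zeta)$. The last term has mean zero along $\hat\pi$, because the path is independent of the uniform variables. Also,
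$$\sum_jw_jp_j=\sum_j\frac1{w_j}\le\frac3{2\ell\sqrt{\eta\gamma}}\le\frac32\sqrt{\eta\gamma}.$$
For $K\ge81$, it follows that
$$E[Z(\hat\pi)]\ge X\sqrt{\eta\gamma}\Big(\frac K{27}-\frac32\Big)\ge\frac{KX\sqrt{\eta\gamma}}{54}.$$
Since $X/Y\le g$, inequality (6) gives
$$C^B\ge\frac{hK}{54}\sqrt{\frac\eta\gamma}\ge\frac{h\sqrt g\,K^{3/4}}{54\sqrt{24}}\ge\frac{h\sqrt g\,K^{3/4}}{265}.\qquad\square$$

### 4.5 Remarks

Theorem 6 applies to any learning algorithm whose average cost converges to $C^B$, including those of [1, 7, 20] under their respective assumptions. The limiting cost of such an algorithm is at most $c_2\mathcal L^{1/4}C^*$. No faster learning of the base-stock level can remove the gap in Proposition 10.

The distribution in Proposition 10 does not depend on $\tau$. The ratio is therefore unbounded over distributions even if the limit $\tau\to\infty$ is taken first. A constant-order policy is a capped base-stock policy with an infinite level, so the example also shows that adding a cap can reduce the cost by an unbounded factor.

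We have not optimized the constants. Our lower bound exceeds 1 only at lead times far beyond any application. It rules out a distribution-free constant, and it does not conflict with the good numerical performance of base-stock policies.

## 5. Conclusion

For i.i.d. demand with finite mean, we have expressed the best base-stock cost as a percolation constant and found its limit for long lead times. We have also determined its worst-case ratio to the optimal cost, up to absolute constants, for all $\tau$, $b$ and $h$. For fixed costs this ratio is of order $(\log\tau)^{1/4}$. We leave open the best constant for log-concave distribution functions, and in particular whether it equals the value $\sqrt2$ found in [6] for Poisson demand under continuous review.

## Appendix A. Proofs of Lemmas 2 and 3

Proof of Lemma 2. Let $A(X,Y)=E[T_n(X,Y)]$. Concatenating paths and using stationarity shows that $A$ is subadditive on $\mathbb Z_+^2$. Moreover, $0\le A(X,Y)\le\mu X$.

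Rounding errors cost at most one right step, so the sequence $A(\lfloor gY\rfloor,Y)+\mu$ is subadditive in $Y$. By Fekete's lemma, $\varphi_n(g)$ exists and lies in $[0,\mu g]$. In the same way,
$$A(\lfloor(g_1+g_2)Y\rfloor,2Y)\le A(\lfloor g_1Y\rfloor,Y)+A(\lfloor g_2Y\rfloor,Y)+\mu .$$
Thus $\varphi_n$ is midpoint convex. Being locally bounded, it is convex. The inequality $A(kX,kY)\le kA(X,Y)$ gives $A(X,Y)\ge Y\varphi_n(X/Y)$.

For every $g'>0$, we have $sg'-\psi\le\varphi_n(g')\le\mu g'$. Letting $g'\downarrow0$ gives $\psi\ge0$, and letting $g'\to\infty$ gives $s\le\mu$. Also, $sg=\varphi_n(g)+\psi\ge0$.

For $X,Y\ge1$, inequality (4) follows by taking $g'=X/Y$. On the axes it follows from $A(X,0)=\mu X$ and $A(0,Y)=0$. □

Proof of Lemma 3. Let $\mathcal F_i$ be generated by the first $i$ groups, and let $\Delta_i=E[T\mid\mathcal F_i]-E[T\mid\mathcal F_{i-1}]$. Let $T'$ be the minimum after group $i$ is replaced by an independent copy. Then $\Delta_i=E[T-T'\mid\mathcal F_i]$.

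The sum that minimizes $T$ contains at most one variable of group $i$, and its index is independent of the copy. Evaluating this sum after the replacement gives $\Delta_i\ge-\mu$.

Using instead the sum that minimizes $T'$ gives $\Delta_i\le\sum_e\alpha_eD_e$. Here $e$ ranges over group $i$, and $\alpha_e$ is the conditional probability, given $\mathcal F_{i-1}$, that this sum contains the index $e$. These coefficients sum to at most one.

Let $\chi(z)=e^{-z}-1+z$. This function is convex and has its minimum value 0 at $z=0$. The two bounds on $\Delta_i$ and Jensen's inequality give
$$E[e^{-\lambda\Delta_i}\mid\mathcal F_{i-1}]=1+E[\chi(\lambda\Delta_i)\mid\mathcal F_{i-1}]\le1+\chi(-\lambda\mu)+E[\chi(\lambda D)].$$
Set $\delta(\lambda)=(\chi(-\lambda\mu)+E[\chi(\lambda D)])/\lambda$. Since $\chi(z)\le z$ for $z\ge0$, dominated convergence gives $\delta(\lambda)\to0$. Iterating the conditional bound proves the lemma. □

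## Appendix B. Proof of Lemma 7

Fix a policy with finite cost, so that its orders are integrable. Write $A_i=Q_{i-\tau}$ for its deliveries and $V_t$ for its cumulative sales.

(a) Extend the demands to nonpositive periods by independent copies of $D$, with no deliveries in those periods. The recursion for $J_i$ gives
$$J_i\ge\max_{0\le k\le n}\sum_{l=0}^{k-1}(A_{i-l}-D_{i-l}).$$
The deliveries on the right are determined by the demands up to period $i-n$ and the randomization. They are therefore independent of the demands on the right. Define
$$\Psi(u_0,\ldots,u_{n-1})=E\Big[\max_{0\le k\le n}\sum_{l=0}^{k-1}(u_l-D_{l+1})\Big].$$
This function is convex, and it is nondecreasing and 1-Lipschitz in each argument. By Jensen's inequality, $E[J_i]\ge\Psi(E[A_i],\ldots,E[A_{i-n+1}])$.

Let $t\ge n$ and $\varepsilon_t=\mu-E[V_t]/t\ge0$. Cumulative deliveries are at least cumulative sales. Hence, for $0\le l<n$,
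$$\frac1t\sum_{i=1}^tE[A_{i-l}]\ge\frac{E[V_{t-l}]}t\ge\mu-\varepsilon_t-\frac{n\mu}t .$$
By convexity again, the average cost of the first $t$ periods is at least
$$b\varepsilon_t+hM(\varepsilon_t)-hn^2\mu/t .$$
Letting $t\to\infty$ proves (a).

(b) Let $y_i$ be the stock on hand and on order after ordering in period $i$. It is independent of $D[i,i+\tau]$. The leftover $J_{i+\tau}$ equals $y_i$ minus the sales in periods $i,\ldots,i+\tau$.

Consequently $J_{i+\tau}\ge(y_i-D[i,i+\tau])^+$, and the lost sales in these $n$ periods are at least $(D[i,i+\tau]-y_i)^+$. Multiply the first bound by $h$ and the second by $b/n$, and sum over $i\le t-\tau$. The lost sales of each period are counted at most $n$ times. Taking expectations, dividing by $t$ and letting $t\to\infty$ proves (b). □

## Appendix C. Proof of Proposition 9

A *chain* is a finite sequence of lattice points whose first coordinates strictly increase and whose second coordinates do not decrease. If a chain $P$ has increments $(d_i,e_i)$, define
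$$\Phi(P)=\sum_i\sqrt{d_ie_i}.$$
By the Cauchy–Schwarz inequality, inserting points into a chain cannot increase $\Phi$. We first bound the total weight of all insertions between two points.

**Lemma C.1** *Let $q,\theta>0$, and let $L\ge1$ and $H\ge0$ be integers. Let $k(P)$ denote the number of intermediate points of a chain $P$. Summing over all chains from $(0,0)$ to $(L,H)$,*
$$\sum_Pq^{k(P)}e^{-\theta(\sqrt{LH}-\Phi(P))}\le\exp\Big\{qL+\Big(\frac{2q}\theta+\frac{5q^{2/3}}{\theta^{1/3}}\Big)\sqrt{LH}\Big\}.$$

Proof. If $H=0$, the sum equals $(1+q)^{L-1}\le e^{qL}$. Otherwise let $v=\sqrt{H/L}$. A chain with $k$ intermediate points satisfies
$$\sqrt{LH}-\Phi(P)=\frac1{2v}\sum_{i=1}^{k+1}\big(\sqrt{e_i}-v\sqrt{d_i}\big)^2 .$$
We drop the last term and sum over $e_1,\ldots,e_k\in\mathbb Z_+$ without constraint.

The sum of a nonnegative unimodal function over $\mathbb Z_+$ is at most its maximum plus its integral. Substituting $s=\sqrt e$ in the integral, we obtain
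$$\sum_{e\ge0}\exp\Big\{-\frac\theta{2v}\big(\sqrt e-v\sqrt d\big)^2\Big\}\le1+\int_0^\infty2s\exp\Big\{-\frac\theta{2v}\big(s-v\sqrt d\big)^2\Big\}ds\le1+\frac{2v}\theta+\frac{6v^{3/2}\sqrt d}{\theta^{1/2}}.$$
Put $\alpha=q(1+2v/\theta)$ and $\beta=6qv^{3/2}\theta^{-1/2}$. There are at most $L^k/k!$ choices of $d_1,\ldots,d_k$. For each choice, concavity gives
$$\prod_{i\le k}\big(\alpha+\beta\sqrt{d_i}\big)\le\big(\alpha+\beta\sqrt{L/k}\big)^k .$$
Write $B=\beta L^{3/2}$. Use the binomial theorem and the inequality $k^j\ge j!$ for $j\le k$. The sum in the lemma is then at most
$$1+\sum_{k\ge1}\frac{(\alpha L+B/\sqrt k)^k}{k!}\le e^{\alpha L}\sum_{j\ge0}\frac{B^j}{(j!)^{3/2}}\le e^{\alpha L}\Big(\sum_{j\ge0}\frac{B^{2j/3}}{j!}\Big)^{3/2}=e^{\alpha L+\frac32B^{2/3}} .$$
The result follows from $vL=\sqrt{LH}$ and $\frac32\cdot6^{2/3}<5$. □

Proof of Proposition 9. We may assume that $\Lambda>0$. Classes with $p_j=0$ admit no insertions and cause no difficulty below. Put $\Phi_0=\sqrt{(X+1)Y}$, $\theta_j=\Lambda/w_j$ and $q_j=ep_j$, and let
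$$c_j=q_j(X+1)+\Big(\frac{2q_j}{\theta_j}+\frac{5q_j^{2/3}}{\theta_j^{1/3}}\Big)\Phi_0 .$$

Let $P_{\kappa+1}$ be the chain consisting of $(0,0)$ and $(X+1,Y)$. For $1\le k\le\kappa$, consider nested chains $P_{\kappa+1}\subseteq P_\kappa\subseteq\cdots\subseteq P_k$ with these two endpoints. Call such a sequence *realized* if, for each $j\ge k$ and each $(x,y)\in P_j\setminus P_{j+1}$, period $x+ny$ belongs to class $j$. Define
$$\Xi_k=\sum_{\text{realized sequences}}\exp\Big\{\sum_{j=k}^\kappa\Big(|P_j\setminus P_{j+1}|-\theta_j\big(\Phi(P_{j+1})-\Phi(P_j)\big)-c_j\Big)\Big\}.$$

The points of a chain correspond to distinct periods. A given sequence is therefore realized with probability $\prod_jp_j^{|P_j\setminus P_{j+1}|}$.

In $E[\Xi_k]$, sum first over $P_k$ with $P_{k+1}$ fixed. This sum factors over the consecutive pairs of points of $P_{k+1}$, and Lemma C.1 applies to each pair with $q=q_k$ and $\theta=\theta_k$. The horizontal lengths of these pairs add to $X+1$, and $\Phi(P_{k+1})\le\Phi_0$. The product of the resulting bounds is thus at most $e^{c_k}$.

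Repeating this step for $P_{k+1},\ldots,P_\kappa$ gives $E[\Xi_k]\le1$. Hence $E[\log\Xi_k]\le0$.

Now fix a path $\pi$ to $(X,Y)$. Let $P_j$ consist of the two endpoints and the sites that $\pi$ enters by a right step using a period of class $j$ or higher. These chains form a realized sequence. With $\Delta_j=\Phi(P_{j+1})-\Phi(P_j)\ge0$, we have, for every $k$,
$$\sum_{j\ge k}\big(N_j(\pi)-\theta_j\Delta_j-c_j\big)\le\log\Xi_k .$$
Multiply by $w_k$ and sum over $k$. Since $w_j\le\sum_{k\le j}w_k\le2w_j$ and $\sum_j\Delta_j\le\Phi_0$, we obtain
$$\sum_jw_jN_j(\pi)\le2\Lambda\Phi_0+2\sum_jw_jc_j+\sum_kw_k\log\Xi_k .$$
The right side does not depend on $\pi$, and its last term has nonpositive expectation.

Finally, $\sum_j(w_j^2p_j)^{2/3}=\Lambda^{4/3}$ and $\sum_jw_j^2p_j\le\Lambda^2$. Therefore
$$\sum_jw_jc_j\le e(X+1)\sum_jw_jp_j+\big(2e+5e^{2/3}\big)\Lambda\Phi_0 .$$
Since $2e<6$ and $2+2(2e+5e^{2/3})<33$, the proposition follows. □

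## References

[1] S. Agrawal and R. Jia. Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Operations Research*, 70(3), 2022.

[2] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.

[3] M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26, 2005.

[4] J. Baslingker, D. Spivak, and B. Virág. The shape function of last passage percolation up to constants. arXiv:2611.24319, 2026.

[5] D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, and M. S. Squillante. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Mathematics of Operations Research*, 41(3), 2016.

[6] M. Hu. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576, 2026.

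[7] W. T. Huh, G. Janakiraman, J. A. Muckstadt, and P. Rusmevichientong. An adaptive algorithm for finding the optimal base-stock policy in lost sales inventory systems with censored demand. *Mathematics of Operations Research*, 34(2), 2009.

[8] W. T. Huh, G. Janakiraman, J. A. Muckstadt, and P. Rusmevichientong. Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Science*, 55(3), 2009.

[9] G. Janakiraman and R. O. Roundy. Lost-sales problems with stochastic lead times: Convexity results for base-stock policies. *Operations Research*, 52(5), 2004.

[10] G. Janakiraman, S. Seshadri, and J. G. Shanthikumar. A comparison of the optimal costs of two canonical inventory systems. *Operations Research*, 55(5), 2007.

[11] K. Johansson. Discrete orthogonal polynomial ensembles and the Plancherel measure. *Annals of Mathematics*, 153, 2001.

[12] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

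[13] R. Levi, G. Janakiraman, and M. Nagarajan. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Mathematics of Operations Research*, 33(2), 2008.

[14] J. B. Martin. Limiting shape for directed percolation models. *Annals of Probability*, 32, 2004.

[15] J. B. Martin. Batch queues, reversibility and first-passage percolation. *Queueing Systems*, 62, 2009.

[16] N. O'Connell. Directed percolation and tandem queues. Technical report, HP Laboratories, 2000.

[17] T. Seppäläinen. Exact limiting shape for a simplified model of first-passage percolation on the plane. *Annals of Probability*, 26, 1998.

[18] L. Xin. Working paper on a $7/3$ guarantee for capped base-stock policies, 2026. Cited as described in [6].

[19] L. Xin and D. A. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 64(6), 2016.

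[20] H. Zhang, X. Chao, and C. Shi. Closing the gap: A learning algorithm for lost-sales inventory systems with lead times. *Management Science*, 66(5), 2020.

[21] P. Zipkin. Old and new methods for lost-sales inventory systems. *Operations Research*, 56(5), 2008.
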